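\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{As}[Thm]{Assumption}
\newtheorem{Prob}[Thm]{Problem}
\newtheorem{Rem}[Thm]{Remark}
\theoremstyle{remark}
\newtheorem{Ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\yd}{y^{\rm d}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title[Interval Stability within a Factor of Four]{Interval Stability and Robust Output Regulation within a Factor of Four for Radius Matrices of Bounded Rank}
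\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study linear dynamics whose coefficients are unknown constants, each confined to an interval. If the matrix of interval radii has bounded rank, for instance if all radii are equal, we approximate the true Hurwitz stability radius within a factor of $4$ in deterministic polynomial time. The factor depends neither on the dimension nor on the rank. On this class, common quadratic Lyapunov functions lose an unbounded factor, and every factor below $\pi/2$ is NP-hard. Without the rank bound, every constant factor is NP-hard. For controllers with a bounded number of gains, such as PI regulators with boundedly many inputs and outputs, the method also performs synthesis. It returns a controller with $\mathcal H_\infty$ gain below $\gamma$ on the whole box, or shows that no controller of that form has gain below $\gamma/9$ on the fourfold box. The main tool is a Grothendieck-type theorem that solves a bounded number of bilinear equations exactly. The degree of the running time is very large, so these are complexity results and not numerical methods.
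\end{abstract}

\maketitle

%===============================================================================
\section{Introduction}
%===============================================================================

A plant model is often known only up to a tolerance on each coefficient. Sarafraz, Proskurnikov, Tavazoei and Mohajerin Esfahani~\cite{source} study output regulation under such box uncertainty, in the presence of a bounded nonlinearity. They observe that even checking a given proportional-integral (PI) controller is NP-hard. Their design therefore passes through three relaxations~\cite[Remark~3.5]{source}: one quadratic Lyapunov function for the whole box, the matrix cube approximation, and a local solution of a nonconvex program. Only the second comes with a bound on its price, namely the factor $\pi/2$ of~\cite{BN,BNR}.

Corollary~3.4 of~\cite{source} asserts the guarantee one would like to have: if the test fails, then the box enlarged by $\pi/2$ contains an unstable plant. The matrix cube theorem gives less. It shows that the enlarged box has no common quadratic Lyapunov function, and this does not imply an unstable member at any constant enlargement (Example~\ref{ex}). The question behind that corollary is our subject.

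\begin{quote}
\emph{Can a polynomial-time method certify, and design, a regulator for a box of constant plants so that it fails only when the task is really impossible on a box that is larger by an absolute constant?}
\end{quote}

We show that it can when the matrix $R$ of interval radii has bounded rank and, for design, the number of gains is bounded. The rank condition concerns only the tolerances. The perturbation may have full rank, and all its entries may vary independently. The condition covers equal radii, as in the example of~\cite{source}, radii scaled by rows and columns, and radii that are constant on a bounded number of blocks. It does not cover general diagonal or relative tolerances.

\medskip\noindent\textbf{Related literature on robust control.}
Nonsingularity and stability of interval matrices are NP-hard to decide, already for equal radii~\cite{PR,Nem}. Hardness of approximation was studied in~\cite{CD,Fu}. For real perturbations measured in the spectral norm, the stability radius has an exact formula~\cite{Qiu}. Comparing norms then gives a factor $n$ for an $n\times n$ box with equal radii. The distance to \emph{singularity} can be estimated within a factor $O(n)$ for all boxes~\cite{Rump}, and within a constant for equal radii~\cite{HH}. For equal radii, that distance is determined by the maximum of one bilinear form. Stability is harder: at a nonzero frequency a real perturbation must match a phase exactly, and real margins can be discontinuous in the data~\cite{BKST}. We know of no earlier dimension-independent approximation of the Hurwitz radius, even for equal radii.

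\medskip\noindent\textbf{Related literature on rounding.}
One bilinear form can be maximized over cubes within a constant factor~\cite{AN}, using Krivine's proof of Grothendieck's inequality~\cite{Kri}. Several objectives, or global side constraints, are treated approximately in~\cite{BKS,RT}. A bounded number of quadratic equations can be solved exactly in polynomial time~\cite{Bar,GP}, but a box adds unboundedly many inequalities. We need exact equations and a box together. Our rounding step adapts the reduction of global correlation from~\cite{BRS,RT}, the energy increment of~\cite{FK}, and the dimension reduction of~\cite{RS}. The passage to exact solutions uses mutually orthogonal corrections, as in Birch's diagonalization method~\cite{Birch}, and B\'ar\'any's theorem~\cite{Barany}.

\medskip\noindent\textbf{Our contributions.}
\begin{enumerate}[label=$(\roman*)$]
\item \textbf{Certification within a factor of four.} For $R$ of bounded rank, a deterministic polynomial-time algorithm either certifies that all matrices in the box are Hurwitz, or returns a constant matrix in the fourfold box that is not (Theorem~\ref{thm.main} and Corollary~\ref{cor.radius}).

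\item \textbf{Synthesis with a global guarantee.} If the number of gains is also bounded, the same factor holds for design, with a factor of $9$ in the worst-case $\mathcal H_\infty$ gain (Corollary~\ref{cor.synthesis}). On this class, these two constants replace all three relaxations above.

\item \textbf{Exact solutions of few bilinear equations.} If a bounded number of bilinear equations has a solution in a product of unit discs, an exact solution in discs of radius $1.68$ can be found in polynomial time. The radius does not depend on the number of equations or on their conditioning (Theorem~\ref{thm.bilinear}).

\item \textbf{Limits.} Unless $\mathrm P=\mathrm{NP}$, the factor cannot be reduced below $\pi/2$, and the rank bound cannot be removed (Proposition~\ref{prop.hard}). The first statement is a short consequence of~\cite{Briet}.
\end{enumerate}

Section~\ref{sec.problem} formulates the problem. Section~\ref{sec.bilinear} treats bilinear equations, and Section~\ref{sec.control} derives the control results. Section~\ref{sec.example} compares them with quadratic certificates.

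\medskip\noindent\textbf{Notation.}
Inequalities and absolute values of matrices are element-wise. The Euclidean norm is $|\cdot|_2$, the spectral norm is $\|\cdot\|_2$, and $\mathbf 1$ is the vector of ones. We write $t_+=\max\{t,0\}$, and $h^{\mathsf H}$ for the conjugate transpose. Inputs are rational and running times are measured in bit operations. Outputs may be real algebraic numbers.

%===============================================================================
\section{Problem Statement}\label{sec.problem}
%===============================================================================

As in~\cite{source}, the plant and the PI controller are
\begin{align}
\dot x&=A^\star x+B^\star u+k^\star(x), & y&=Cx,\label{eq.plant}\\
\dot\chi&=B_c(y-\yd), & u&=C_c\chi+D_c(y-\yd),\label{eq.pi}
\end{align}
with $x\in\R^{n_x}$, $u,\chi\in\R^{n_u}$ and $y\in\R^{n_y}$. Solutions are assumed to exist for all $t\ge0$.

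\begin{As}[Uncertainty]\label{as}
Nominal matrices $A,B$ and a nonnegative matrix $R$ are given.
\begin{enumerate}[label=(\roman*)]
\item The constant matrix $\Delta=[A^\star-A\;\;B^\star-B]$ satisfies $|\Delta|\le R$.
\item We have $|k^\star(x)-k^\star(x')|_2\le k_b$ for all $x,x'$.
\item Some $(x^{\rm d},u^{\rm d})$ satisfies $Cx^{\rm d}=\yd$ and $A^\star x^{\rm d}+B^\star u^{\rm d}+k^\star(x^{\rm d})=0$.
\end{enumerate}
\end{As}

Let $F\in\R^{n_F}$ collect the entries of $B_c,C_c,D_c$. If $C_c$ is invertible, put $\xi=(x-x^{\rm d},\chi-C_c^{-1}u^{\rm d})$ and $d=k^\star(x)-k^\star(x^{\rm d})$. Then
\begin{equation}\label{eq.loop}
\dot\xi=(A_F+E\Delta H_F)\xi+B_0d,\qquad y-\yd=C_0\xi,
\end{equation}
where
\[
A_F=\begin{bmatrix}A+BD_cC&BC_c\\B_cC&0\end{bmatrix},\quad
H_F=\begin{bmatrix}I&0\\D_cC&C_c\end{bmatrix},\quad
E=B_0=\begin{bmatrix}I\\0\end{bmatrix},\quad C_0=\begin{bmatrix}C&0\end{bmatrix}.
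\]
Our main theorem holds for every system of the form~\eqref{eq.loop} in which $A_F$ and $H_F$ are affine in $F$. The case $n_F=0$, $E=H_F=I$ is an ordinary interval matrix.

Let $g(F,\Delta)$ be the $\mathcal H_\infty$ norm of $G(s)=C_0(sI-A_F-E\Delta H_F)^{-1}B_0$ if $A_F+E\Delta H_F$ is Hurwitz, and $g(F,\Delta)=\infty$ otherwise. For $\gamma\in(0,\infty]$, define
\[
\cF(R,\gamma)=\{F:\ g(F,\Delta)<\gamma\ \text{ for all real }\Delta\text{ with }|\Delta|\le R\}.
\]
Thus $\cF(R,\infty)$ is the set of robustly stabilizing gains.

\begin{Lem}[Regulation guarantees]\label{lem.reg}
Let Assumption~\ref{as} hold and let $F\in\cF(R,\gamma)$. All solutions of \eqref{eq.plant}--\eqref{eq.pi} are bounded, and $y(t)\to\yd$ if $k_b=0$. If $\gamma<\infty$, then
\[
\limsup_{T\to\infty}\frac1T\int_0^T|y-\yd|_2^2\,dt\le\gamma^2k_b^2,\qquad
\limsup_{t\to\infty}|y(t)-\yd|_2\le2(n_x+n_u)\gamma k_b.
\]
\end{Lem}

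\begin{proof}
Since $A_F$ is nonsingular, so is $C_c$. Hence \eqref{eq.loop} applies, and it is a stable linear system with $|d|_2\le k_b$. This gives all claims but the last. For the last, the $L_1$ norm of the impulse response is at most twice the sum of the Hankel singular values~\cite{GCP}, and each of these is at most $\gamma$.
\end{proof}

\begin{Prob}\label{prob}
Find absolute constants $c,c'$ and polynomial-time algorithms for the following tasks.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Certification:} Given $F$, certify that $F\in\cF(R,\gamma)$, or return $\Delta$ with $|\Delta|\le cR$ and $g(F,\Delta)\ge\gamma/c'$.
\item \textbf{Synthesis:} Return $F\in\cF(R,\gamma)$, or certify that $\cF(cR,\gamma/c')$ is empty.
\end{enumerate}
\end{Prob}

%===============================================================================
\section{Exact Solutions of Few Bilinear Equations}\label{sec.bilinear}
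%===============================================================================

In this section the coordinates of a vector $z$ are grouped into pairs $z_\beta\in\R^2$, and $\|z\|=\max_\beta|z_\beta|_2$. For a real matrix $M$ and subspaces $V,W$, put
\[
\|M\|_{V,W}=\max\{v^\top Mw:\ v\in V,\ w\in W,\ \|v\|\le1,\ \|w\|\le1\}.
\]
The norm of the form $M$ is this quantity for the full spaces. We use Krivine's constant
\[
K=\frac{\pi}{2\ln(1+\sqrt2)}=1.782\ldots,\qquad \sqrt{1+K}<1.669.
\]

The plan is to compute polynomially many families of vectors, each with a bounded number of real parameters, so that one family contains a solution. Such families can be searched exactly.

\subsection{Listable arrays}

The word \emph{bounded} and the symbol $O(\cdot)$ refer to constants that may depend on fixed parameters, such as the number of equations or a tolerance, but not on the input. The objects below may also depend on \emph{hidden data}, such as an unknown solution, which the algorithm does not see.

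A \emph{template} is an array of polynomials in boundedly many real variables, divided by one such polynomial. The polynomials have rational coefficients and are stored densely. An array $X$ is \emph{listable} if a deterministic polynomial-time algorithm computes, from the input alone, a list of templates with the following property. For all admissible hidden data, $X$ is the value of one of the templates at some real point. If the templates can be taken constant, $X$ is \emph{rationally listable}. A \emph{listable subspace} is the common kernel of boundedly many listable linear functionals.

We use a standard fact of real algebraic geometry~\cite{BPR}. In a fixed number of variables, one can in polynomial time enumerate the realizable sign vectors of a list of polynomials, eliminate quantifiers from a first-order formula, and find an algebraic point of a nonempty semialgebraic set.

\begin{Lem}[Rules for listing]\label{lem.rules}
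Listability is preserved by a bounded number of the following steps.
\begin{enumerate}[label=(\alph*)]
\item \emph{Guessing:} adjoin an arbitrary real number, or choose one of polynomially many alternatives.
\item Form sums, products or rearrangements of matrices, or invert a nonsingular matrix.
\item Take the element-wise sign of an array, or round an array with polynomially bounded entries to inverse-polynomial accuracy. The result is rationally listable. So is anything computed in polynomial time from rationally listable arrays.
\item Apply to every row of an array a fixed procedure that makes boundedly many arithmetic operations and sign tests.
\end{enumerate}
\end{Lem}

\begin{proof}
For (a), add a variable or take a union of lists. For (b), combine all choices of templates, in disjoint variables, and compute determinants by interpolation. For (c), enumerate the sign vectors of each template. A rounding is determined by the signs of the differences between entries and grid points. A subroutine is run on every element of a list, with a time limit, and failed runs are dropped. For (d), all tests that could occur concern polynomially many rational functions. Once their signs are fixed, the output is a template.
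\end{proof}

We also use explicit multisets $\mathcal E\subset\{\pm1\}^n$ of polynomial size in which any four coordinates of a uniformly random element $\epsilon$ are independent and unbiased; see~\cite{AN}. For $a,s_i\in\R^2$ they satisfy
\begin{equation}\label{eq.four}
\EE\Big|a+\sum_i\epsilon_is_i\Big|_2^4\le3\Big(\EE\Big|a+\sum_i\epsilon_is_i\Big|_2^2\Big)^2 .
\end{equation}
For scalars this follows by expansion, and for pairs by the triangle inequality in $L_2$.

\subsection{Simultaneous rounding}

We first match the values of several forms approximately, assuming that their norms are bounded.

\begin{Lem}[Approximate solutions]\label{lem.round}
Fix $\eta>0$. Let $\mathcal Q$ be a bounded collection of listable functions of $z=(v,w)$, each a bilinear form $v^\top Nw$ of bounded norm or a linear functional of bounded norm. For every hidden $z^*$ with $\|z^*\|\le1$ there is a listable $\hat z$ such that
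\[
\|\hat z\|\le\sqrt{1+K},\qquad |q(\hat z)-q(z^*)|\le\eta\quad\text{for all }q\in\mathcal Q.
\]
\end{Lem}

\begin{proof}
By rounding the coefficients and halving $\eta$, we may assume that $\mathcal Q$ is rationally listable. Let $n$ be the number of pairs in $z$. Let $\delta=1/T$, where the integer $T$ is chosen at the end. The constants in $O(\cdot)$ below do not depend on $T$.

\emph{Step 1: a Euclidean norm.}
The dual form of Grothendieck's inequality states that for every matrix $N$ there is a nonnegative diagonal matrix $D$ with
\[
|v^\top Nw|\le z^\top Dz\ \text{ for all }z=(v,w),\qquad \tr D\le K\max_{|v_i|,|w_j|\le1}v^\top Nw.
\]
For each form in $\mathcal Q$, the ellipsoid method~\cite{GLS} finds a rational $D$ of bounded trace that satisfies the first inequality. For the pair $\beta$, add up $1/n$, its entries in all these matrices $D$, and the absolute values of its coefficients in all the functionals. Normalize these sums to a probability vector $p$, and put $\langle z,z'\rangle_p=\sum_\beta p_\beta z_\beta^\top z'_\beta$. Then $1/p_\beta=O(n)$, and every $q\in\mathcal Q$ satisfies
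\begin{equation}\label{eq.tame}
|q(0)|=O(1),\qquad |q(z)-q(z')|\le O(1)\,(1+\|z\|_p+\|z'\|_p)\,\|z-z'\|_p .
\end{equation}
For a subspace $U$, let $P_U$ be the orthogonal projection onto it in this inner product. The function $q_U(z)=\|P_U(z-z^*)\|_p^2$ also satisfies~\eqref{eq.tame}, with absolute constants.

\emph{Step 2: a small sample with the right averages.}
Let $U$ be spanned by boundedly many rationally listable vectors. We claim that, for a bounded $k$ independent of $U$, there is a rationally listable $k$-tuple of vectors with entries in $k^{-1}\mathbb Z$ whose uniform distribution $\mu$ satisfies
\begin{equation}\label{eq.sample}
\EE_\mu|z_\beta|_2^2\le1\ \text{ for all }\beta,\qquad
|\EE_\mu q-q(z^*)|\le\delta\ \text{ for all }q\in\mathcal Q\cup\{q_U\}.
\end{equation}

The vector $P_Uz^*$ is listable, by guessing its coefficients. Hence the coefficients of $q_U$ and the numbers $q(z^*)$ are listable. They are polynomially bounded, so we can round them. The expectation of a quadratic function $q$ is an affine function $q[a,X]$ of the mean $a$ and the second moment $X$. With the rounded data, consider the constraints
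\[
\begin{bmatrix}1&a^\top\\a&X\end{bmatrix}\succeq0,\qquad \tr X_{\beta\beta}\le1,\qquad |q[a,X]-q(z^*)|\le\delta/4 .
\]
The point $(z^*,z^*z^{*\top})$, moved slightly towards $(0,I/4)$, is the center of a feasible ball of inverse-polynomial radius. The ellipsoid method therefore finds a rational feasible point. For the unrounded data, its errors are at most $\delta/2$.

Write $X-aa^\top=SS^\top$, and take $k$ independent copies of $z=a+S\epsilon$ with $\epsilon\in\mathcal E$. By~\eqref{eq.four}, $\EE|z_\beta|_2^4\le3$ and $\EE\|z\|_p^4\le3$. So the sample mean of each $q$ differs from $q[a,X]$ by $O(k^{-1/2})$ in expectation. Let $\rho_\beta^2$ be the sample mean of $|z_\beta|_2^2$, and divide the pair $\beta$ of each sample by $\max\{1,\rho_\beta\}$. The mean square displacement is
\[
\sum_\beta p_\beta(\rho_\beta-1)_+^2\le\sum_\beta p_\beta(\rho_\beta^2-1)_+ ,
\]
whose expectation is at most $\sqrt{3/k}$. Finally, round all entries towards zero to multiples of $1/k$. The first part of~\eqref{eq.sample} now holds, and by~\eqref{eq.tame} the expected sum of the additional errors is $O(k^{-1/4})$. This remains true if $S$ is replaced by a rational approximation that changes each sampled entry by at most $1/k$. For large $k$, some choice of $k$ elements of $\mathcal E$ thus gives~\eqref{eq.sample}. There are polynomially many choices, which proves the claim.

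\emph{Step 3: small variance in every direction.}
Put $U_0=\{0\}$. For $0\le t<T^2$, let $\mu_t$ be given by Step~2 for $U_t$, and let $U_{t+1}$ be spanned by $U_t$ and the support of $\mu_t$. Write $P_t=P_{U_t}$. Since $\|z^*\|_p\le1$, some $s\in\{0,T,\dots,T^2-T\}$ satisfies $\|(P_{s+T}-P_s)z^*\|_p^2\le\delta$. Let $\mu$ be the average of $\mu_s,\dots,\mu_{s+T-1}$. It satisfies~\eqref{eq.sample} for $q\in\mathcal Q$. On the support of $\mu_t$,
\[
z-P_sz^*=P_t(z-z^*)+(P_t-P_s)z^*+(P_{t+1}-P_t)z .
\]
For $\|h\|_p=1$ it follows that
\begin{equation}\label{eq.var}
\operatorname{Var}_\mu\langle h,z\rangle_p\le\EE_\mu\langle h,z-P_sz^*\rangle_p^2
\le3\Big(\delta+\delta+\frac1T\sum_t\|(P_{t+1}-P_t)h\|_p^2\Big)\le9\delta .
\end{equation}

\emph{Step 4: rounding the fluctuation.}
For a scalar coordinate $i$, let $p_i$ be the weight of its pair. Let $a_i$ and $\sigma_i^2$ be its mean and variance under $\mu$. If $\sigma_i=0$, set $\hat z_i=a_i$. Otherwise $x_i=(z_i-a_i)/\sigma_i$ is a unit vector in $L_2(\mu)$. Following Krivine~\cite{Kri}, put $b=\ln(1+\sqrt2)$ and
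\[
\varphi_i=\bigoplus_{l\ge0}(\pm1)^l\Big(\frac{b^{2l+1}}{(2l+1)!}\Big)^{1/2}x_i^{\otimes(2l+1)},
\]
with the sign $+$ for coordinates of $v$ and $-$ for coordinates of $w$. Then $\langle\varphi_i,\varphi_j\rangle$ equals $\sinh(b\langle x_i,x_j\rangle)$ for coordinates on the same side, and $\sin(b\langle x_i,x_j\rangle)$ for opposite sides. As $\sinh b=1$, the $\varphi_i$ are unit vectors and $|\langle\varphi_i,\varphi_j\rangle|\le|\langle x_i,x_j\rangle|$. For a standard Gaussian vector $\mathbf g$ in their span, set
\[
\hat z_i=a_i+\sqrt K\,\sigma_i\sign\langle\mathbf g,\varphi_i\rangle .
\]
Since $|a_\beta|_2^2+|\sigma_\beta|_2^2\le1$, we have $\|\hat z\|\le\sqrt{1+K}$. The product of two of these signs has expectation $\frac2\pi\arcsin\langle\varphi_i,\varphi_j\rangle$, and $2Kb/\pi=1$. Hence $\EE\hat z=\EE_\mu z$ and $\EE\hat v\hat w^\top=\EE_\mu vw^\top$. Thus $\EE q(\hat z)=\EE_\mu q$ for all $q\in\mathcal Q$.

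It remains to prove concentration. Let $\Sigma_{ij}=\sqrt{p_ip_j}\operatorname{Cov}_\mu(z_i,z_j)$. Then $\tr\Sigma\le1$, and $\|\Sigma\|_2\le9\delta$ by~\eqref{eq.var}. Consider the map $\Phi\mathbf g=(\sigma_i\langle\mathbf g,\varphi_i\rangle)_i$ into the space with norm $\|\cdot\|_p$. In orthonormal coordinates, the entries of $\Phi\Phi^\top$ are dominated in absolute value by those of $\Sigma$. So the operator norm of $\Phi$ satisfies
\[
\|\Phi\|_2^4\le\sum_{i,j}\Sigma_{ij}^2\le\|\Sigma\|_2\tr\Sigma\le9\delta .
\]
Define $\tilde z$ like $\hat z$, with $\sign t$ replaced by $t/\tau$ clipped to $[-1,1]$. Then $\EE\|\tilde z-\hat z\|_p^2\le K\tau$. By~\eqref{eq.tame}, $q(\tilde z)$ is an $O(\delta^{1/4}/\tau)$-Lipschitz function of $\mathbf g$. The Gaussian Poincar\'e inequality bounds its standard deviation by this Lipschitz constant. Taking $\tau=\delta^{1/6}$, we obtain
\[
\EE\sum_{q\in\mathcal Q}|q(\hat z)-q(z^*)|=O\big(\delta+\sqrt\tau+\delta^{1/4}/\tau\big)=O(\delta^{1/12}).
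\]
For large $T$, some $\mathbf g$ makes all errors at most $\eta$.

The measure $\mu$ consists of $kT$ samples, with entries in $k^{-1}\mathbb Z\cap[-\sqrt k,\sqrt k]$. Classify the coordinates by their side and their values in these samples. This partition is rationally listable and has boundedly many classes. The vector $\hat z$ is constant on each class, so guessing its values makes it listable.
\end{proof}

\subsection{From approximate to exact solutions}

The forms that arise in control can be nearly dependent or nearly of low rank, so a small residual need not lie near a solution. The next three lemmas let us find the scale on which a residual can be removed.

\begin{Lem}[Projections]\label{lem.proj}
If $V$ is the common kernel of listable functionals $f_1,\dots,f_k$, with $k$ bounded, there is a projection onto $V$ of the form $\Pi=I-\sum_{i\le k}e_ih_i^\top$. The vectors $e_i$ and the functionals $h_i$ are listable, and their norms are bounded in terms of $k$ alone.
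\end{Lem}

\begin{proof}
Start with $\Pi_0=I$. Let $h_i$ be $\Pi_{i-1}^\top f_i$ divided by the sum of the absolute values of its entries, or zero if this vector vanishes. Put $e_i=\Pi_{i-1}\sign(h_i)$ and $\Pi_i=\Pi_{i-1}-e_ih_i^\top$. By induction, $f_1,\dots,f_i$ vanish on the range of $\Pi_i$, and $\Pi_i$ fixes their common kernel. Its norm is at most $(1+\sqrt2)^i$.
\end{proof}

For matrices $M_1,\dots,M_m$, write $\bM(v,w)=(v^\top M_jw)_{j\le m}$. Let $\mathcal T(V,W)$ be the set of values of $\bM$ on the unit balls of $V$ and $W$. The number $m$ is bounded throughout.

\begin{Lem}[Spanning pairs]\label{lem.span}
Let the $M_j$ and the subspaces $V,W$ be listable. There are $m$ listable pairs $(v_s,w_s)\in V\times W$ with
\[
\mathcal T(V,W)\subseteq\conv\{\pm\bM(v_s,w_s):s\le m\}.
\]
Their norms are bounded in terms of $m$ and the number of functionals defining $V$ and $W$.
\end{Lem}

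\begin{proof}
Choose a basis $t_1,\dots,t_k$ of the span of $\mathcal T=\mathcal T(V,W)$ that consists of elements of $\mathcal T$ and has maximal volume. By Cramer's rule, all points of $\mathcal T$ have coordinates in $[-1,1]$ in this basis. Let $\Pi,\Pi'$ be the projections onto $V,W$ from Lemma~\ref{lem.proj}. Each coordinate of $\bM(\Pi v,\Pi'w)$ is then a bilinear form of bounded norm. It is listable, being a linear combination of the forms $\Pi^\top M_j\Pi'$.

Apply Lemma~\ref{lem.round} to these forms and to a hidden pair with value $t_s$, and project the result. This gives a listable pair in $V\times W$, of bounded norm, whose value $t_s'$ has coordinates within $1/(2m)$ of those of $t_s$. The $t'_s$ form a basis in which all points of $\mathcal T$ have coordinates in $[-2,2]$. Multiply the first vector of each pair by $2m$, and add zero pairs if $k<m$.
\end{proof}

Define $\sigma_\ell(M)$ as the infimum of $\|M\|_{V,W}$ over all subspaces $V,W$ of codimension at most $\ell$.

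\begin{Lem}[Removing the large part]\label{lem.large}
If $M$ is listable and $\ell$ is bounded, there are listable subspaces $V,W$ with $\|M\|_{V,W}=O(\sigma_\ell(M))$.
\end{Lem}

\begin{proof}
For $i=1,\dots,2\ell+1$, define successively
\[
V_i=\{v:v^\top Mw_s=0\text{ for }s<i\},\qquad W_i=\{w:v_s^\top Mw=0\text{ for }s<i\},
\]
where $(v_i,w_i)\in V_i\times W_i$ comes from Lemma~\ref{lem.span} with $m=1$. These vectors have norms at most a constant $c$, and $|v_i^\top Mw_i|\ge\|M\|_{V_i,W_i}$. Let $\theta=\min_i\|M\|_{V_i,W_i}$. After multiplying the $v_i$ by numbers in $[-1,1]$, the matrix $[v_i^\top Mw_s]$ equals $\theta I$.

Let $V,W$ have codimension at most $\ell$. Some $\alpha\in\R^{2\ell+1}$ with $|\alpha|_2=1$ satisfies $\sum\alpha_iv_i\in V$ and $\sum\alpha_iw_i\in W$. The form takes the value $\theta$ on these two vectors, whose norms are at most $c\sqrt{2\ell+1}$. Hence $\theta\le(2\ell+1)c^2\sigma_\ell(M)$. It remains to guess the index attaining $\theta$.
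\end{proof}

\begin{Thm}[Exact solutions]\label{thm.bilinear}
Let $M_1,\dots,M_m$ be listable, with $m$ bounded, and put $\kappa=1.68$. For all hidden $v^*,w^*$ of norm at most $1$, there are listable $v,w$ with
\[
\|v\|\le\kappa,\qquad\|w\|\le\kappa,\qquad\bM(v,w)=\bM(v^*,w^*).
\]
\end{Thm}

\begin{proof}
Every linear combination of the $M_j$ is listable, and the claim depends only on their span $\mathcal M$. So we may assume $m=\dim\mathcal M$ and choose the basis freely. Put $\ell=m+m^3$.

\emph{Step 1: the scale for residuals.}
Define a seminorm on $\mathcal M$ by
\[
\nu(M)=\inf\Big\{\sum_i\sigma_\ell(N_i):\ M=\sum_iN_i,\ N_i\in\mathcal M\Big\}.
\]
By Carath\'eodory's theorem for cones in $\mathcal M\times\R$, sums of $m+1$ terms suffice. Intersecting the subspaces that belong to these terms gives
\begin{equation}\label{eq.nu}
\sigma_{(m+1)\ell}(M)\le\nu(M)\le\sigma_\ell(M).
\end{equation}
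Take an Auerbach basis of $\mathcal M/\ker\nu$, lift it to $M_1,\dots,M_{m'}$, and complete it by a basis of $\ker\nu$. Then $\nu(M_j)=1$ for $j\le m'$, $\nu(M_j)=0$ for $j>m'$, and
\begin{equation}\label{eq.auerbach}
\nu\Big(\sum_j\lambda_jM_j\Big)\ge\max_{j\le m'}|\lambda_j|\qquad\text{for all }\lambda\in\R^m .
\end{equation}

\emph{Step 2: a small residual on this scale.}
Apply Lemma~\ref{lem.large} with $(m+1)\ell$ to each $M_j$, and intersect the subspaces. By~\eqref{eq.nu}, we obtain listable $V,W$ with $\|M_j\|_{V,W}=O(\nu(M_j))$. Let $\Pi,\Pi'$ be the projections onto them from Lemma~\ref{lem.proj}. The forms $N_j=\Pi^\top M_j\Pi'$ have bounded norm, and they vanish for $j>m'$.

The vectors $v^\circ=(I-\Pi)v^*$ and $w^\circ=(I-\Pi')w^*$ are listable, by guessing their coefficients. So are the subspaces
\[
V'=\{v\in V:\bM(v,w^\circ)=0\},\qquad W'=\{w\in W:\bM(v^\circ,w)=0\}.
\]
For $v\in v^*+V'$ and $w\in w^*+W'$, we have $v=v^\circ+\Pi v$ and $w=w^\circ+\Pi'w$. In the expansion of $v^\top M_jw$, the three terms that contain $v^\circ$ or $w^\circ$ are the same as for $(v^*,w^*)$. Therefore
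\begin{equation}\label{eq.diff}
v^\top M_jw-v^{*\top}M_jw^*=v^\top N_jw-v^{*\top}N_jw^*.
\end{equation}

Let $I-\sum e_ih_i^\top$ be the projection onto $V'$ from Lemma~\ref{lem.proj}. Apply Lemma~\ref{lem.round} to the forms $N_j$, the functionals $h_i$, and their counterparts for $W'$. Call the result $(\hat v,\hat w)$. The listable vector
\[
\bar v=\hat v+\sum_ie_i\,h_i^\top(v^*-\hat v)
\]
lies in $v^*+V'$, and its distance from $\hat v$ is at most a bounded multiple of the tolerance. Define $\bar w$ in the same way, and put $e=\bM(v^*,w^*)-\bM(\bar v,\bar w)$. Fix $\eta>0$. By~\eqref{eq.diff}, a small enough tolerance gives
\[
\|\bar v\|,\|\bar w\|\le1.67,\qquad\sum_{j\le m'}|e_j|\le\eta,\qquad e_j=0\ \text{ for }j>m',
\]
where $e_j$ now denotes the $j$th component of $e$. Together with \eqref{eq.nu} and \eqref{eq.auerbach}, this yields
\begin{equation}\label{eq.residual}
\lambda^\top e\le\eta\,\sigma_\ell\Big(\sum_j\lambda_jM_j\Big)\qquad\text{for all }\lambda\in\R^m.
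\end{equation}

\emph{Step 3: removing the residual.}
We construct $m+1$ families of $m$ pairs each. For $a=0,\dots,m$, let $V_a$ consist of the vectors $v$ such that $\bM(v,w)=0$ for $w=\bar w$ and for every $w$ in an earlier family. Define $W_a$ symmetrically. Let family $a$ be given by Lemma~\ref{lem.span} for $V_a,W_a$. Each of these subspaces is defined by at most $m(1+m^2)=\ell$ functionals. Hence all the vectors have norms at most a constant $c$ that depends on $m$ but not on $\eta$.

The support function of the compact set $\mathcal T(V_a,W_a)$ at $\lambda$ is at least $\sigma_\ell(\sum\lambda_jM_j)$. By~\eqref{eq.residual}, $e/\eta$ lies in its convex hull. Thus $e/\eta$ lies in the convex hull of the signed values of every one of the $m+1$ families.

B\'ar\'any's theorem~\cite{Barany} states that a point in the convex hull of each of $m+1$ subsets of $\R^m$ is a convex combination of $m+1$ points, one from each subset. Absorbing signs, we get one pair $(v_a,w_a)$ from each family and convex weights $\alpha_a$ with $e=\eta\sum_a\alpha_a\bM(v_a,w_a)$. Put
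\[
v=\bar v+\sum_a\sqrt{\eta\alpha_a}\,v_a,\qquad w=\bar w+\sum_a\sqrt{\eta\alpha_a}\,w_a .
\]
These vectors are listable. All cross terms vanish by the choice of $V_a$ and $W_a$, so
\[
\bM(v,w)=\bM(\bar v,\bar w)+e=\bM(v^*,w^*).
\]
Their norms are at most $1.67+c\sqrt{(m+1)\eta}$, which is at most $\kappa$ for small $\eta$.
\end{proof}

In particular, suppose that a rational system $\bM(v,w)=t$ is solvable in the unit balls. Searching the templates finds an exact solution of norm at most $1.68$ in polynomial time.

%===============================================================================
\section{Robust Certification and Control Design}\label{sec.control}
%===============================================================================

\subsection{Inherent hardness}

For a Hurwitz matrix $A$ and a nonnegative matrix $R$, the stability radius is
\[
\rho(A,R)=\inf\{\rho\ge0:\ A+\Delta\text{ is not Hurwitz for some real }\Delta\text{ with }|\Delta|\le\rho R\}.
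\]
We first record what cannot be expected. Part (ii) below is in the spirit of~\cite{Fu}.

\begin{Prop}[Intractability]\label{prop.hard}
It is NP-hard to approximate $\rho(A,R)$
\begin{enumerate}[label=(\roman*)]
\item within any constant factor below $\pi/2$, even for $R=\mathbf 1\mathbf 1^\top$;
\item within any constant factor, if the rank of $R$ is unrestricted.
\end{enumerate}
\end{Prop}

\begin{proof}
(i) For positive semidefinite $M$, it is NP-hard to approximate $m^*=\max_{s\in\{\pm1\}^n}s^\top Ms$ within any factor below $\pi/2$~\cite{Briet}. Since $m^*\ge\tr M$, we may add a small multiple of $I$ and assume $M\succ0$. Let $A=-M^{-1}$. If $|\Delta|\le\rho\mathbf 1\mathbf 1^\top$, the Cauchy--Schwarz inequality gives
\[
x^\top\Delta x\le\rho\Big(\sum_i|x_i|\Big)^2\le\rho\,m^*\,x^\top M^{-1}x .
\]
So $A+\Delta$ is Hurwitz when $\rho<1/m^*$. For an optimal $s$, the matrix $A+ss^\top/m^*$ annihilates $Ms$. Hence the radius equals $1/m^*$.

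(ii) We reduce from \textsc{Partition}, which asks whether positive integers $a_j$ admit signs with $\sum\pm a_j=0$. Fix an integer $\Lambda\ge2$, put $\eta=1/\Lambda$, and define
\[
b_\delta(s)=\frac{\eta s}{s^2+\eta s+1+\eta\delta},\qquad
\Psi(s)=\frac{s^2+1}{s^2+s+1}+\sum_ja_j\big(1+8\,b_{\delta_j}(s)\,b_{\delta_j'}(s)\big).
\]
Realize $\Psi$ as $(A_\delta,B,C,D)$ by connecting companion forms in series and in parallel. Each parameter occurs in exactly one entry of $A_\delta$, as $-1-\eta\delta$, and nowhere else. Also $D=1+\sum a_j$. Thus $A_\delta-BD^{-1}C$ ranges over an interval matrix with radii $0$ and $\eta$, and its characteristic polynomial is $\det(sI-A_\delta)\Psi(s)/D$.

Suppose that all parameters have modulus below $\Lambda$, so that $A_\delta$ is Hurwitz, and let $\re s\ge0$. The first term of $\Psi$ has positive real part, except that it vanishes at $s=\pm\ii$. Each $b=b_\delta(s)$ is zero or satisfies $\re(1/b)\ge1$. So $b=te^{\ii\alpha}$ with $|\alpha|\le\pi/2$ and $0\le t\le\cos\alpha$. Take two such numbers. If $c=\cos(\alpha+\alpha')\ge0$, then $\re(bb')\ge0$. If $c<0$, then
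\[
\re(bb')\ge c\cos\alpha\cos\alpha'\ge c(c+1)/2\ge-1/8 .
\]
Equality holds throughout only for $b=b'=\frac12e^{\pm\ii\pi/3}$, and then $1+8bb'=\pm\ii\sqrt3$. Therefore $\Psi(s)=0$ forces $s=\pm\ii$ and $\sum\pm a_j=0$.

Conversely, $b_\delta(\ii)=1/(1-\ii\delta)$. Given a partition, the corresponding choice $\delta_j=\delta_j'=\pm\sqrt3$ yields $\Psi(\ii)=0$. The radius is thus at most $\sqrt3$ if a partition exists, and at least $\Lambda$ otherwise. The nominal matrix is Hurwitz in both cases, since $b_0(\pm\ii)=1$.
\end{proof}

\subsection{Certification and synthesis within a factor of four}

We now approximate the whole set of robust gains at once.

\begin{Thm}[Approximation of the set of robust gains]\label{thm.main}
Fix $r$ and $n_F$. There is a deterministic polynomial-time algorithm with the following property. Given a rational system~\eqref{eq.loop} with $A_F,H_F$ affine in $F\in\R^{n_F}$, a rational matrix $R\ge0$ with $\rank R\le r$, and $\gamma\in\mathbb Q_{>0}\cup\{\infty\}$, it computes a quantifier-free description of a semialgebraic set $\mathcal S$ such that
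\[
\cF(4R,\gamma/9)\subseteq\mathcal S\subseteq\cF(R,\gamma).
\]
Given also a rational $F\notin\mathcal S$, it computes a real matrix $\Delta$ with $|\Delta|\le4R$ and $g(F,\Delta)\ge\gamma/9$.
\end{Thm}

\begin{proof}
Call $\Delta$ a \emph{witness} for $F$ if $|\Delta|\le4R$ and $g(F,\Delta)\ge\gamma/9$. Regard $F\notin\cF(R,\gamma)$ as hidden data. Steps 1--4 show that some witness is listable. We guess $F$. If $A_F$ is not Hurwitz, then $\Delta=0$ is a witness, so assume that $A_F$ is Hurwitz.

\emph{Step 1: the worst case at one frequency.}
There are a real $\Delta^*$ with $|\Delta^*|\le R$, a frequency $\omega$, and complex vectors satisfying
\begin{equation}\label{eq.signals}
\xi^*=(\ii\omega I-A_F)^{-1}(E\psi^*+B_0d^*),\qquad\phi^*=H_F\xi^*,\qquad\psi^*=\Delta^*\phi^*,
\end{equation}
such that one of the following holds:
\begin{enumerate}[label=(\Alph*)]
\item $d^*=0$ and $\xi^*\ne0$;
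\item $|d^*|_2=1$, and $\re\big((h^*)^{\mathsf H}C_0\xi^*\big)\ge\gamma$ for some $h^*$ with $|h^*|_2=1$.
\end{enumerate}
Indeed, if some member of the box is not Hurwitz, an eigenvalue reaches the imaginary axis on the segment from $A_F$ to that member. This gives (A). Otherwise $\gamma$ is finite and some member has gain at least $\gamma$, which gives (B). We guess $\omega$.

\emph{Step 2: one disc for each row.}
Factor $R=PQ$ over the rationals, where $P$ has $r$ columns, and let $P_i$ be the $i$th row of $P$. For every complex vector $\phi$ and real vector $v$,
\begin{equation}\label{eq.row}
\sum_jR_{ij}v_j\phi_j=P_i\,Q\diag(\phi)\,v .
\end{equation}
Let $\mathcal Z=\{Q\diag(\phi^*)v:\ v\text{ real},\ |v_j|\le1\}\subset\C^r$. By~\eqref{eq.row}, $\psi_i^*\in P_i\mathcal Z$ for all $i$. The set $\mathcal Z$ is the unit ball of a normed space of real dimension at most $2r$. Put $\lambda=1.001$. A sufficiently fine net of this ball consists of boundedly many points $\zeta_l=Q\diag(\phi^*)v_l^*$, with $|v^*_{lj}|\le1$, such that $\mathcal Z\subseteq\lambda\conv\{\pm\zeta_l\}$. We guess the $\zeta_l$.

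Let $\Omega_i=\conv\{\pm P_i\zeta_l\}\subset\C$, and let $\mathbb D$ be the unit disc of $\R^2$. There is a listable array of real-linear maps $L_i:\R^2\to\C$ with
\begin{equation}\label{eq.john}
L_i\mathbb D\subseteq\Omega_i\subseteq\sqrt2\,\lambda\,L_i\mathbb D .
\end{equation}
If $\Omega_i$ is a segment $[-a,a]$, possibly a point, take $L_i(t_1,t_2)=at_1$. Otherwise use as a basis two of the points $P_i\zeta_l$ with the largest absolute determinant. In this basis, $\Omega_i$ lies between the unit $\ell_1$ ball and the unit square. By John's theorem, \eqref{eq.john} holds without the factor $\lambda$ for a matrix in a fixed compact subset of $GL_2(\R)$. So it holds as stated for one of a fixed finite set of rational matrices. Condition~\eqref{eq.john} is semialgebraic in boundedly many numbers, and Lemma~\ref{lem.rules}(d) applies.

Since $\psi_i^*\in\lambda\Omega_i$, we can write $\psi_i^*=\sqrt2\lambda^2L_iw_i^*$ with $w_i^*\in\mathbb D$.

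\emph{Step 3: the bilinear system.}
In case (B) we also express $d^*$ and $h^*$ through discs. For a multiset $\mathcal E$ as in~\eqref{eq.four}, define the map $Zc=\EE[c_\epsilon\,\epsilon]$ on complex vectors $c=(c_\epsilon)_{\epsilon\in\mathcal E}$. Bessel's inequality gives $|Zc|_2\le\max|c_\epsilon|$. By H\"older's inequality and~\eqref{eq.four}, $\EE|h^{\mathsf H}\epsilon|\ge|h|_2/\sqrt3$ for every $h$. By duality, every unit vector equals $\sqrt3Zc$ for some $c$ with $\max|c_\epsilon|\le1$. Write $d^*=\sqrt3Zc^*$ and $h^*=\sqrt3Z'c'^*$ in this way, where $Z'$ is the map for the dimension of $h^*$.

Take as unknowns $w=((w_i)_i,c)$ and $v=((v_l)_l,c')$. A complex coordinate counts as a pair, and each real coordinate of $v_l$ is padded with an unused one. Define the real-linear functions
\[
\psi_i=\sqrt2\lambda^2L_iw_i,\quad d=\sqrt3Zc,\quad h=\sqrt3Z'c',\quad
\xi=(\ii\omega I-A_F)^{-1}(E\psi+B_0d),\quad\phi=H_F\xi ,
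\]
and consider the equations
\begin{equation}\label{eq.system}
Q\diag(\phi)\,v_l=\zeta_l\ \text{ for all }l,\qquad
\re(h^{\mathsf H}C_0\xi)=\re\big((h^*)^{\mathsf H}C_0\xi^*\big).
\end{equation}
In case (A), omit $c$, $c'$ and the last equation, and put $d=0$. These are boundedly many real bilinear equations in $(v,w)$ with listable coefficients. By~\eqref{eq.signals}, the starred vectors solve them and have norm at most $1$. Theorem~\ref{thm.bilinear} gives a listable exact solution with $\|v\|,\|w\|\le\kappa$.

\emph{Step 4: the perturbation.}
For this solution, \eqref{eq.john} gives $\psi_i\in\sqrt2\lambda^2\kappa\,\Omega_i$. Thus
\[
\psi_i=\sum_l\alpha_{il}P_i\zeta_l,\qquad\alpha_{il}\in\R,\qquad\sum_l|\alpha_{il}|\le\sqrt2\lambda^2\kappa .
\]
A representation with the least $\sum_l|\alpha_{il}|$ can be found by trying the linearly independent subsets of the points $P_i\zeta_l$. So the array $\alpha$ is listable by Lemma~\ref{lem.rules}(d). Put $\Delta_{ij}=R_{ij}\sum_l\alpha_{il}v_{lj}$. This real matrix is listable, and
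\[
|\Delta|\le\sqrt2\,\lambda^2\kappa^2R\le4R .
\]
By \eqref{eq.row} and \eqref{eq.system}, $\Delta\phi=\psi$. Therefore $(\ii\omega I-A_F-E\Delta H_F)\xi=B_0d$.

In case (A), some $\zeta_l$ is nonzero, since otherwise $\psi^*=0$ and $\xi^*=0$. Then \eqref{eq.system} forces $\xi\ne0$, so $\ii\omega$ is an eigenvalue of $A_F+E\Delta H_F$. In case (B), either this matrix is not Hurwitz, or
\[
\gamma\le|h^{\mathsf H}G(\ii\omega)d|\le3\kappa^2\|G(\ii\omega)\|_2\le9\,g(F,\Delta).
\]
In all cases $\Delta$ is a witness.

\emph{Step 5: the algorithm.}
Compute the list of templates $\Delta(\theta)$, which does not depend on $F$. Let $\mathcal S$ be the set of all $F$ for which no value of any template is a witness. Steps 1--4 give $\mathcal S\subseteq\cF(R,\gamma)$. A gain in $\cF(4R,\gamma/9)$ has no witness at all, so it belongs to $\mathcal S$.

The inequality $g(F,\Delta)\ge\gamma/9$ holds exactly when the characteristic polynomial has a root with nonnegative real part, or $\det(tI-G(\ii\omega)^{\mathsf H}G(\ii\omega))=0$ for some real $\omega$ and $t\ge(\gamma/9)^2$. The second alternative is absent if $\gamma=\infty$. For each template, the existence of a witness is thus a first-order formula of polynomial size in boundedly many variables. Quantifier elimination describes $\mathcal S$. For a rational $F\notin\mathcal S$, an algebraic point $\theta$ gives the witness.
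\end{proof}

For a given controller we may take $n_F=0$. Hence Problem~\ref{prob}(i) is solved with $c=4$ and $c'=9$ for radius matrices of bounded rank, for any numbers of inputs and outputs.

\begin{Cor}[Stability radius of an interval matrix]\label{cor.radius}
Fix $r$. Given a rational Hurwitz matrix $A$ and a rational $R\ge0$ with $\rank R\le r$, one can compute in deterministic polynomial time a number $\hat\rho\in[0,\infty]$ with $\hat\rho\le\rho(A,R)\le4\hat\rho$.
\end{Cor}

\begin{proof}
Apply Theorem~\ref{thm.main} with scalar $F$, $A_F=A$, $E=I$, $H_F=FI$ and $\gamma=\infty$. Every $F\ge0$ with $4F<\rho(A,R)$ lies in $\mathcal S$, and no $F>\rho(A,R)$ does. Take $\hat\rho=\inf\{F\ge0:F\notin\mathcal S\}$.
\end{proof}

\begin{Cor}[Regulator synthesis]\label{cor.synthesis}
Fix $r$, $n_u$ and $n_y$, and let $n_x$ be arbitrary. For rational data with $\rank R\le r$, a deterministic polynomial-time algorithm does one of the following.
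\begin{enumerate}[label=(\roman*)]
\item It returns PI gains $F\in\cF(R,\gamma)$. The conclusions of Lemma~\ref{lem.reg} then hold for every plant that satisfies Assumption~\ref{as}.
\item It correctly reports that every choice of PI gains $F$ has $g(F,\Delta)\ge\gamma/9$ for some constant $\Delta$ with $|\Delta|\le4R$. For $\gamma=\infty$, this means that no controller~\eqref{eq.pi} makes the closed-loop matrix Hurwitz on the whole fourfold box.
\end{enumerate}
\end{Cor}

\begin{proof}
Here $n_F=n_u^2+2n_un_y$ is fixed. Find a point of $\mathcal S$, or determine that $\mathcal S$ is empty.
\end{proof}

\begin{Rem}[Scope of the guarantees]
The constants $4$ and $9$ are absolute, but the degree of the running time depends on $r$ and $n_F$, and it is very large even for $r=1$. The rank bound cannot be dropped, by Proposition~\ref{prop.hard}(ii). Nor can the bound on $n_F$ be dropped from synthesis for general systems~\eqref{eq.loop}, since the case $R=0$ contains static output feedback stabilization, which is NP-hard~\cite{ACNT,Lof}. The factor $9$ compares $\mathcal H_\infty$ gains. It is not a lower bound on the error caused by a particular nonlinearity. Time-varying coefficients and event-triggered implementation are not treated here.
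\end{Rem}

%===============================================================================
\section{Example}\label{sec.example}
%===============================================================================

No test based on a common quadratic Lyapunov function has the property in Corollary~\ref{cor.radius}, even if its matrix inequalities are solved exactly.

\begin{Ex}[Equal radii in dimension two]\label{ex}
Let $L\ge1$ and
\[
A=\begin{bmatrix}-1&L\\-1&-1\end{bmatrix},\qquad R=\mathbf 1\mathbf 1^\top .
\]
If $|\Delta|\le\rho R$ with $\rho<1$, then $A+\Delta$ has negative trace and positive determinant. So $\rho(A,R)\ge1$, and Corollary~\ref{cor.radius} certifies a radius of at least $1/4$ for every $L$.

Now fix any $\rho\in(0,1)$, and let the lower left entry switch between $-(1+\rho)$ and $-(1-\rho)$. The function $q=e^tx_1$ obeys $\ddot q=-L(1\pm\rho)q$. Use the larger stiffness while $|q|$ decreases and the smaller one while it increases. Each half swing multiplies the amplitude by $\sqrt{(1+\rho)/(1-\rho)}$ and lasts at most $\pi/\sqrt{L(1-\rho)}$. For large $L$, this growth exceeds the decay $e^{-t}$, and $x$ is unbounded. The box $\rho R$ then has no common quadratic Lyapunov function. The radius certified by such functions therefore tends to zero as $L\to\infty$, while the true radius stays at least $1$.
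\end{Ex}

%===============================================================================
\section{Conclusion}
%===============================================================================

For boxes whose radius matrix has bounded rank, robust stability can be certified in polynomial time within a factor of four of the true margin, and failure comes with a constant destabilizing perturbation. With boundedly many gains, the same holds for regulator design. Unless $\mathrm P=\mathrm{NP}$, the best factor for this class lies between $\pi/2$ and $4$. Its exact value remains open, as does the existence of a practical algorithm with a comparable guarantee.

\begin{thebibliography}{99}\small

\bibitem{ACNT} A.~A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang. Complexity of output feedback stabilization. arXiv:2609.20636, 2026.

\bibitem{AN} N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.}, 35, 2006.

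\bibitem{BRS} B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In \emph{FOCS}, 2011.

\bibitem{Barany} I. B\'ar\'any. A generalization of Carath\'eodory's theorem. \emph{Discrete Math.}, 40, 1982.

\bibitem{BKST} B.~R. Barmish, P.~P. Khargonekar, Z.~C. Shi, and R. Tempo. Robustness margin need not be a continuous function of the problem data. \emph{Systems Control Lett.}, 15, 1990.

\bibitem{Bar} A.~I. Barvinok. Feasibility testing for systems of real quadratic equations. \emph{Discrete Comput. Geom.}, 10, 1993.

\bibitem{BPR} S. Basu, R. Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.

\bibitem{BN} A. Ben-Tal and A. Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. \emph{SIAM J. Optim.}, 12, 2002.

\bibitem{BNR} A. Ben-Tal, A. Nemirovski, and C. Roos. Extended matrix cube theorems with applications to $\mu$-theory in control. \emph{Math. Oper. Res.}, 28, 2003.

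\bibitem{BKS} A. Bhangale, S. Kopparty, and S. Sachdeva. Simultaneous approximation of constraint satisfaction problems. In \emph{ICALP}, 2015.

\bibitem{Birch} B.~J. Birch. Homogeneous forms of odd degree in a large number of variables. \emph{Mathematika}, 4, 1957.

\bibitem{Briet} J. Bri\"et, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory Comput.}, 13, 2017.

\bibitem{CD} G.~E. Coxson and C.~L. DeMarco. The computational complexity of approximating the minimal perturbation scaling to achieve instability in an interval matrix. \emph{Math. Control Signals Systems}, 7, 1994.

\bibitem{FK} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19, 1999.

\bibitem{Fu} M. Fu. The real structured singular value is hardly approximable. \emph{IEEE Trans. Automat. Control}, 42, 1997.

\bibitem{GCP} K. Glover, R.~F. Curtain, and J.~R. Partington. Realisation and approximation of linear infinite-dimensional systems with error bounds. \emph{SIAM J. Control Optim.}, 26, 1988.

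\bibitem{GP} D. Grigoriev and D.~V. Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. \emph{Comput. Complexity}, 14, 2005.

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{HH} D. Hartman and M. Hlad\'ik. Tight bounds on the radius of nonsingularity. In \emph{Scientific Computing, Computer Arithmetic, and Validated Numerics}. Springer, 2016.

\bibitem{Kri} J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Adv. Math.}, 31, 1979.

\bibitem{Lof} J. L\"ofberg. Static output-feedback stabilization is NP-hard. arXiv:2609.16886, 2026.

\bibitem{Nem} A. Nemirovskii. Several NP-hard problems arising in robust stability analysis. \emph{Math. Control Signals Systems}, 6, 1993.

\bibitem{PR} S. Poljak and J. Rohn. Checking robust nonsingularity is NP-hard. \emph{Math. Control Signals Systems}, 6, 1993.

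\bibitem{Qiu} L. Qiu, B. Bernhardsson, A. Rantzer, E.~J. Davison, P.~M. Young, and J.~C. Doyle. A formula for computation of the real stability radius. \emph{Automatica}, 31, 1995.

\bibitem{RS} P. Raghavendra and D. Steurer. Towards computing the Grothendieck constant. In \emph{SODA}, 2009.

\bibitem{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\bibitem{Rump} S.~M. Rump. Ill-conditioned matrices are componentwise near to singularity. \emph{SIAM Rev.}, 41, 1999.

\bibitem{source} M.~S. Sarafraz, A.~V. Proskurnikov, M.~S. Tavazoei, and P. Mohajerin Esfahani. Robust output regulation: optimization-based synthesis and event-triggered implementation. arXiv:2003.12786, 2020.

\end{thebibliography}

\end{document}
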